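\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathrm{E}}
\newcommand{\oS}{\overline{S}}
\newcommand{\oR}{\overline{R}}
\newcommand{\hp}{\hat{\psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\RMS}{\mathrm{RMS}}

\title{Manipulation Robustness of Collaborative Filtering\\ Without Linearity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collaborative filtering system should learn quickly from honest users and be little moved by fake ones. Yan and Van Roy proved that if a fraction $r$ of the training data is manipulated, a \emph{linear} algorithm suffers distortion at most $\frac1n\ln\frac1{1-r}$ over a user's first $n$ ratings, whatever the data. We show that linear algorithms need exponentially many users even to learn independent ratings, and that this cost is avoidable. For every finite model class and every fixed $\epsilon>0$, we construct an algorithm that obeys the same bound on all data sets with $\epsilon\le r\le1-\epsilon$. It learns the class from a number of complete ratings vectors that is quadratic in the number of products and logarithmic in the size of the class. We also show that some upper limit on $r$ is necessary.
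\end{abstract}

\section{Introduction}

Collaborative filtering (CF) systems predict how a user will rate a product from ratings that others have supplied. Because accounts are cheap, some of those ratings come from manipulators. A designer therefore has two aims. The system should extract the preferences of the honest population from a moderate amount of data, and fabricated data should change its predictions as little as possible.

Yan and Van Roy \cite{YV,VY} gave a strong guarantee of the second kind. They call an algorithm \emph{linear} if the distribution it learns from two pooled data sets is the size-weighted average of the distributions it learns from each. Their main theorem states that every such algorithm satisfies
\begin{equation}\label{eq:yv}
{\rm distortion}\le\frac1n\ln\frac1{1-r},
\end{equation}
where manipulators supply a fraction $r$ of the data and distortion is averaged over a user's first $n$ ratings. Nothing is assumed about either the honest or the manipulated data. For nonlinear algorithms, such as naive Bayes, their guarantee is much weaker. It requires both groups to sample their data independently from fixed distributions, and it holds only in the limit of infinitely many users. They ask for algorithms with non-asymptotic guarantees on both accuracy and robustness.

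Linearity is a serious obstacle to accuracy. A linear algorithm processes each training vector in isolation, so it cannot pool the evidence of many users about a shared parameter. We show that with $N$ products, it needs exponentially many users to learn even a population whose ratings are independent coin tosses.

Our main result is that (\ref{eq:yv}) does not require this sacrifice. Fix $\epsilon>0$ and any finite class $\cF$ of preference distributions. We construct an algorithm that satisfies (\ref{eq:yv}), with the same constant and with no error term, for all honest and manipulated data with $\epsilon\le r\le1-\epsilon$. The same algorithm learns any distribution in or near $\cF$ from
$$O\left(N^2\ln|\cF|\right)$$
complete ratings vectors. In the coin tossing example, the number of users falls from $e^{\Omega(N)}$ to $O(N^3)$. The result extends to naive Bayes models, and to any class that some other algorithm learns from polynomially many users.

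The idea is as follows. Any subset of the training data might be the honest part, so we let every subset propose distributions. The algorithm predicts with a distribution that is close to all proposals, allowing a larger distance to those of smaller subsets. The work lies in choosing proposals that generalize well and yet remain compatible with each other on every data set.

Our results concern the amount of data required. The implied constant is exponential in a power of $1/\epsilon$, and we do not claim that the algorithm is computationally efficient. For $r<\epsilon$ we obtain the bound $\epsilon/n$ in place of (\ref{eq:yv}). At the other end, we prove that a bound for all $r<1$ is incompatible with our sample size.

Section \ref{se:related} reviews earlier work and Section \ref{se:model} sets up the model. Section \ref{se:cf} presents the results, and Section \ref{se:conclusion} lists open questions. Proofs are collected in Appendix \ref{app:proofs}.

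\section{Related Work}\label{se:related}

The closest work is \cite{YV}, with journal version \cite{VY}. We know of no later result that combines (\ref{eq:yv}) on arbitrary data with learning of general classes at polynomial sample size. Resnick and Sami \cite{RS} bound the damage done by manipulators through a reputation mechanism. Christiano \cite{Ch} bounds the total regret of any set of honest users who share expert advice. Both rely on feedback over time, and neither bounds the distortion considered here.

A second line of research concerns learning from contaminated samples. Charikar, Steinhardt, and Valiant \cite{CSV} treat the case where most of the data may be corrupt. Ben-David et al.\ \cite{BBKL} show that learnability in total variation survives data added obliviously. Lechner, Bie, and Kamath \cite{LBK} show that on infinite domains this can fail if the adversary sees the sample, while Blanc and Valiant \cite{BV} reduce adaptive to oblivious adversaries on finite domains. Iverson et al.\ \cite{IKMS} study how far an estimate moves when a sampled data set is altered. In these works the clean data are a random sample. Our distortion bound also covers honest data that fit no model.

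Our construction borrows several tools. The center of a family of distributions comes from the theory of channel capacity \cite{Ke}, and testing on sets where one candidate exceeds another is due to Yatracos \cite{Ya}. Lemma \ref{le:part} uses the optimality condition for log-optimal portfolios \cite{BC}. Lemma \ref{le:model} is a form of the dense model theorem \cite{GT,RTTV}, proved by boosting as in \cite{TTV}. Enlarging the family of tests at each boosting step is the device behind the supersimulators of Dwork and Tankala \cite{DT}, and is implicit in \cite{DKRRY}. The incidence pattern in the proof of Proposition \ref{pr:large} was used by Steinhardt \cite{St} for planted cliques. What we add is a way to make the models of all subsets of a data set compatible in Kullback-Leibler divergence, and to turn this into a distortion bound.

\section{Model}\label{se:model}

We adopt the model of \cite{YV}. Appendix \ref{app:notation} lists the main notation.

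\subsection{Ratings Vectors}

There are $N$ products and a finite set $\oS\subset[0,1]$ of at least two ratings. A user's type is an element of $\cX=\oS^N$, and we put $B=\ln|\cX|=N\ln|\oS|$. A ratings vector lies in $S^N$, where $S=\oS\cup\{?\}$ and a question mark denotes a missing rating.

The training data $W=(Y,Z)$ consist of $M$ ratings vectors. Honest users supply the $(1-r)M\ge1$ vectors in $Y$, and manipulators supply the $rM$ vectors in $Z$. Data sets are multisets, so the position of a vector does not reveal its origin. We write $|W|$ for size and $V\subseteq W$ for a nonempty sub-multiset.

Given $W$, a CF algorithm $p$ assigns a probability mass function (PMF) $p_{j,x,W}$ to the rating of product $j$ by a user with history $x$. We consider \emph{probabilistic} algorithms. These form a PMF $\hp^W$ over $\cX$ and predict by conditioning it on the rated entries of $x$.

\subsection{Distortion and Error Measures}

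An active user inspects products in an order $\nu$ and draws each rating from the prediction based on $Y$. Let $x^k$ be the history after $k$ ratings. The \emph{KL distortion} is
$$d_n^{\KL}(p,\nu,Y,Z)=\frac1n\sum_{k=1}^n\E\left[D\left(p_{\nu_k,x^{k-1},Y}\,\|\,p_{\nu_k,x^{k-1},(Y,Z)}\right)\right],$$
where $D$ is Kullback-Leibler divergence in nats. The chain rule gives
\begin{equation}\label{eq:chain}
d_n^{\KL}(p,\nu,Y,Z)\le\frac1nD\left(\hp^Y\,\|\,\hp^{(Y,Z)}\right),\quad\text{with equality for }n=N.
\end{equation}
The \emph{RMS distortion} $d_n^{\RMS}$ is the corresponding root-mean-squared difference between the means of the two predictions. It satisfies $d_n^{\RMS}\le(d_n^{\KL}/2)^{1/2}$ \cite[Proposition 1]{YV}.

An algorithm that ignores its data has no distortion, so we also measure accuracy. If honest types have PMF $\mu$, we call $D(\mu\|\hp^W)$ the \emph{error}. This is an honest user's expected excess log loss, relative to knowing $\mu$, summed over all $N$ products. The average excess over the first $n$ products, in any order, is at most $1/n$ times the error.

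\section{Collaborative Filtering Algorithms}\label{se:cf}

We begin with the cost of linearity. We then state the main theorem, describe the algorithms behind it, and examine its hypotheses.

\subsection{Linear Algorithms}

Linearity is equivalent to the identity $\hp^W=|W|^{-1}\sum_{w\in W}\hp^{\{w\}}$. The following result, proved in Appendix \ref{app:lower}, applies to every choice of the PMFs $\hp^{\{w\}}$.

\begin{proposition}\label{pr:linear}
Let $\oS=\{0,1\}$, and let $\cF$ consist of the $2^N$ product PMFs whose coordinates have means in $\{1/4,3/4\}$. For every linear CF algorithm and every $m$, there is $\mu\in\cF$ such that, if $Y$ consists of $m$ independent samples from $\mu$,
$$\Pr\left(D(\mu\|\hp^Y)\le0.03N\right)\le\sqrt m\,e^{-0.02N}.$$
\end{proposition}

Thus, even without manipulators, a linear algorithm loses a constant amount per rating until it has exponentially many users.

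\subsection{Robust and Accurate Algorithms}

The following theorem is our main result.

\begin{theorem}\label{th:main}
For each $\epsilon\in(0,1/2]$ there is a constant $C_\epsilon=\exp(\epsilon^{-O(1)})$ with the following property. For all $N$ and $\oS$, and every finite set $\cF$ of at least two PMFs over $\cX$, there is a probabilistic CF algorithm $p$ that satisfies both statements below.
\begin{itemize}
\item[(a)] For all $M$, all $Y\in S^{N\times(1-r)M}$ and $Z\in S^{N\times rM}$ with $r\le1-\epsilon$, all $\nu$, and all $n\le N$,
$$d_n^{\KL}(p,\nu,Y,Z)\le\frac1n\max\left\{\ln\frac1{1-r},\,\epsilon\right\}.$$
In particular, (\ref{eq:yv}) holds whenever $\epsilon\le r\le1-\epsilon$.
\item[(b)] Let $\kappa\in(0,1)$, and let $\mu$ be a PMF with $\min_{\mu'\in\cF}D(\mu\|\mu')\le1/C_\epsilon$. Let $Y$ consist of
$$m\ge C_\epsilon B^2\ln(|\cF|/\kappa)$$
independent samples from $\mu$. With probability at least $1-\kappa$, simultaneously for all $Z$ with $0\le r\le1-\epsilon$,
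$$D\left(\mu\,\|\,\hp^{(Y,Z)}\right)\le\ln\frac1{1-r}+\epsilon.$$
\end{itemize}
\end{theorem}

\noindent The proof is completed in Appendix \ref{app:main}.

The algorithm depends only on $\cF$ and $\epsilon$, and is not told $r$. Part (a) is deterministic and remains valid if $\cF$ is a wholly wrong model. Part (b) gives error at most $\epsilon$ on clean data, and it allows manipulators to choose $Z$ after seeing $Y$.

The term $\ln(1/(1-r))$ in (b) cannot be reduced. Suppose that $\cF$ consists of $j$ point masses and $W$ contains $m$ copies of each of these types. Any one type could be the honest one, with $1-r=1/j$, and some type receives probability at most $1/j$.

\begin{corollary}\label{co:rms}
For all $Y$ and $Z$ with $\epsilon\le r\le1-\epsilon$, all $\nu$, and all $n\le N$, the algorithm of Theorem \ref{th:main} satisfies
$$d_n^{\RMS}(p,\nu,Y,Z)\le\sqrt{\frac1{2n}\ln\frac1{1-r}}.$$
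\end{corollary}

Since $\mu$ need only be near $\cF$, the theorem also covers infinite classes. The next corollary treats the type distributions of the naive Bayes model. The one after it converts an arbitrary algorithm into a robust one.

\begin{corollary}\label{co:nb}
Fix $\epsilon$ and $\oS$. For all $N$ and $G$, some algorithm satisfies (a), and satisfies the conclusion of (b) for every mixture $\mu$ of $G$ product PMFs, with a sample size threshold of $O\left(GN^3\ln(2GN)+N^2\ln(1/\kappa)\right)$.
\end{corollary}

\begin{corollary}\label{co:any}
Let $p'$ be any probabilistic CF algorithm and let $m_0\ge1$. Some algorithm satisfies (a), and satisfies the conclusion of (b) for $m\ge C_\epsilon B^2(m_0B+\ln(1/\kappa))$ and every $\mu$ on which $p'$, given $m_0$ samples, has error at most $1/C_\epsilon$ with positive probability.
\end{corollary}

\subsection{Center Algorithms}\label{su:center}

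A \emph{proposal rule} $\cN$ assigns to each data set $V$ a nonempty compact set $\cN(V)$ of PMFs over $\cX$. A \emph{random proposal for $W$} is a finitely supported random pair $(V,\phi)$ with $V\subseteq W$ and $\phi\in\cN(V)$. For such a pair we write $a=|W|/|V|$.

For $\delta\ge0$, we say that $\cN$ is \emph{$\delta$-coverable} if, for every $W$ and every random proposal for $W$, there is a nonrandom PMF $Q$ with
\begin{equation}\label{eq:cover}
\E\,D(\phi\|Q)\le\E[\ln a+\delta a].
\end{equation}
Given such a rule, put $c(a)=\ln a+2\delta a$. For each $W$, fix a random proposal that maximizes
\begin{equation}\label{eq:objective}
\E\left[D(\phi\,\|\,\E\phi)-c(a)\right],
\end{equation}
and let $Q^W=\E\phi$ be its mean. The \emph{center algorithm} predicts with $Q^W$.

\begin{theorem}\label{th:center}
Let $\cN$ be $\delta$-coverable. Then the maximum of (\ref{eq:objective}) is attained, and for all $Y$, $Z$, and $\phi\in\cN(Y)$,
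$$D\left(Q^Y\|Q^{(Y,Z)}\right)\le\ln\frac1{1-r}+\frac{4\delta}{1-r},\qquad
D\left(\phi\,\|\,Q^{(Y,Z)}\right)\le\ln\frac1{1-r}+\frac{2\delta}{1-r}.$$
\end{theorem}

This result, proved in Appendix \ref{app:center}, contains the main theorem of \cite{YV}. A linear algorithm has $\hp^V\le a\hp^W$, so the rule $\cN(V)=\{\hp^V\}$ is $0$-coverable. The second inequality with $Z$ empty then gives $Q^Y=\hp^Y$, and the first gives (\ref{eq:yv}).

For every positive $\delta$, by contrast, there are coverable rules that learn quickly.

\begin{theorem}\label{th:rule}
Let $1/\gamma\ge10$ be an integer. There is a constant $C=\exp(O(\gamma^{-8}))$ such that every class $\cF$ as in Theorem \ref{th:main} admits a $58\gamma$-coverable proposal rule $\cN$, on data sets from $\cX$, with the following property. If $\min_{\mu'\in\cF}D(\mu\|\mu')\le1/C$ and $Y$ consists of $m\ge CB^2\ln(|\cF|/\kappa)$ independent samples from $\mu$, then $\mu\in\cN(Y)$ with probability at least $1-\kappa$.
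\end{theorem}

\noindent We construct this rule in Appendix \ref{app:rule}.

\subsection{Overwhelming Manipulation and Missing Ratings}

Linear algorithms satisfy (\ref{eq:yv}) for all $r<1$. The next result, proved in Appendix \ref{app:lower}, shows that this full range is incompatible with Theorem \ref{th:main}(b). It rules out every sample size bound that is polynomial in $N$ and $\ln|\cF|$ with degree independent of $\epsilon$.

\begin{proposition}\label{pr:large}
Let $\oS=\{0,1\}$ and $\epsilon\in(0,1/4]$. For every sufficiently large square $N$, there is a class $\cF$ with $|\cF|\le2^{N+1}$ for which no probabilistic CF algorithm has both of the following properties.
\begin{itemize}
\item[(i)] Its KL distortion satisfies (\ref{eq:yv}) for all $Y$, $Z$, $\nu$, and $n$.
\item[(ii)] For all $\mu\in\cF$ and $m\ge N^{1/(4\sqrt\epsilon)}$, its error on $m$ independent samples from $\mu$ is at most $\epsilon$ with probability at least $1/2$.
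\end{itemize}
\end{proposition}

Part (a) of Theorem \ref{th:main} permits missing ratings, whereas part (b) assumes complete honest vectors. In general, one cannot both recover hidden ratings and retain (\ref{eq:yv}). To see this, take one product with binary ratings. For $i\in\{0,1\}$, let $Y_i$ contain $j$ copies of $i$ and $j$ question marks, as when all users have type $i$ and half of them report it. Let $W$ contain $j$ copies of each of the three symbols, so that $r=1/3$ for either $Y_i$. Some $i$ has $\hp^W(i)\le1/2$. If $\hp^{Y_i}(i)\ge0.95$, the distortion exceeds $0.49>\ln(3/2)$, however large $j$ is.

One can instead learn the distribution of the ratings that users do provide. Our proof uses only the cardinality of $\cX$, so it applies with $\cX=S^N$ and with $\mu$ the PMF of honest ratings vectors. It then gives the same bounds on $D(\hp^Y\|\hp^{(Y,Z)})$ and $D(\mu\|\hp^{(Y,Z)})$. Suppose that an active user draws a ratings vector from $\hp^Y$, or from $\mu$, and discloses its rated entries in uniformly random order. If the system predicts by conditioning, the chain rule shows that these two divergences bound the user's total distortion and total excess log loss, respectively.

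\subsection{Discussion}

We explain informally why Theorem \ref{th:rule} should hold. Empirical distributions satisfy $P_V\le aP_W$ for $V\subseteq W$, which is the source of (\ref{eq:yv}), but they do not generalize. We therefore replace each of them by a simple measure that nearly agrees with it on a family of test sets. If the tests include the set where one replacement exceeds $a$ times another, then the inequality passes to the replacements, up to a small amount of mass.

Three difficulties remain. First, only part of a data set may be explicable by $\cF$, and this part must be chosen consistently across subsets. We choose it with a concave program. Second, a set that compares two measures is more complex than either of them. We therefore build replacements at many levels of complexity and average them. Third, an uncovered mass $\delta$ can cost about $\delta B$ in divergence. Additional tests ensure that all but a mass of order $1/B$ is covered within a moderate factor. They account for the factor $B^2$ in the sample size.

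\section{Conclusion}\label{se:conclusion}

For any fixed range $\epsilon\le r\le1-\epsilon$, the worst-case robustness of linear algorithms is compatible with learning at polynomial sample size. It remains open whether (\ref{eq:yv}) can also be retained for $r<\epsilon$, and whether $C_\epsilon$ can be made polynomial in $1/\epsilon$. It would also be useful to find computationally efficient algorithms with these guarantees for particular classes, such as naive Bayes models.

\appendix

\section{Proofs}\label{app:proofs}

A measure is a nonnegative function $\rho$ on $\cX$. We write $\rho(A)=\sum_{x\in A}\rho(x)$, $\rho(f)=\sum_x\rho(x)f(x)$, and $\|\rho\|=\rho(\cX)$. We let $U$ be the uniform PMF, $P_W$ the empirical PMF of $W$, and $H$ the entropy. Finally, $y_+=\max\{y,0\}$ and $\ln_+y=(\ln y)_+$.

\subsection{Results for Center Algorithms}\label{app:center}

Theorem \ref{th:center} follows from Lemma \ref{le:center}, which is the standard optimality condition for channel capacity with input costs. Both proofs use the identity
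\begin{equation}\label{eq:comp}
\E\,D(\phi\|Q)=\E\,D(\phi\|\E\phi)+D(\E\phi\|Q),
\end{equation}
valid for every finitely supported random PMF $\phi$ and every PMF $Q$.

\begin{lemma}\label{le:center}
The objective (\ref{eq:objective}) attains a maximum $J_W$. For all $V\subseteq W$ and $\phi\in\cN(V)$,
$$D(\phi\|Q^W)\le c(|W|/|V|)+J_W.$$
\end{lemma}

\begin{proof}
The objective equals $H(\E\phi)-\E[H(\phi)+c(a)]$. This is a continuous function of the mean of the vector $(\phi,H(\phi)+c(a))$. That mean ranges over the convex hull of a compact set in finite dimension, which is compact. Hence the maximum is attained.

Let $(V',\phi')$ be the chosen maximizer, with size ratio $a'$. Replace it by the fixed pair $(V,\phi)$ with probability $t\in(0,1)$. The new mean is $Q_t=(1-t)Q^W+t\phi$. By optimality and (\ref{eq:comp}),
\begin{align*}
J_W&\ge(1-t)\,\E[D(\phi'\|Q_t)-c(a')]+t\,[D(\phi\|Q_t)-c(a)]\\
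&\ge(1-t)J_W+t\,[D(\phi\|Q_t)-c(a)].
\end{align*}
Thus $D(\phi\|Q_t)\le c(a)+J_W$. Let $t\to0$ and use the lower semicontinuity of $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:center}]
By (\ref{eq:cover}) and (\ref{eq:comp}), the objective is at most $-\delta\,\E a$. A constant proposal with $V=W$ has objective $-2\delta$. So, for every data set $W$, the maximizer satisfies
\begin{equation}\label{eq:range}
-2\delta\le J_W\le-\delta\,\E a\le-\delta.
\end{equation}
Now let $W=(Y,Z)$ and $b=|W|/|Y|=1/(1-r)$. The second claim follows from Lemma \ref{le:center} with $V=Y$, since $J_W\le0$.

For the first claim, let $(V,\phi)$ be the maximizer for $Y$, and put $a=|Y|/|V|$. Then $V\subseteq W$ and $|W|/|V|=ab$. By (\ref{eq:comp}) and Lemma \ref{le:center},
\begin{align*}
D(Q^Y\|Q^W)&=\E\,D(\phi\|Q^W)-\E\,D(\phi\|Q^Y)\\
&\le\E\,c(ab)+J_W-\E\,c(a)-J_Y\\
&=\ln b+2(b-1)\delta\,\E a+J_W-J_Y.
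\end{align*}
Applying (\ref{eq:range}) to $Y$ and $W$ gives $\delta\,\E a\le2\delta$ and $J_W-J_Y\le\delta$. The last line is therefore at most $\ln b+4\delta b$.
\end{proof}

\subsection{Construction of a Coverable Rule}\label{app:rule}

We prove Theorem \ref{th:rule} through six lemmas. Lemma \ref{le:count} counts the test sets. Lemma \ref{le:part} selects the part of a data set that $\cF$ explains, and Lemma \ref{le:model} replaces that part by a simple measure. Lemmas \ref{le:nonempty}, \ref{le:tail}, and \ref{le:cover} establish the properties of the resulting rule.

Set
$$L=\gamma^{-2},\quad\tau=\gamma^3,\quad\ell=\lceil e^{2L}\rceil,\quad T=5\gamma^{-8},\quad\eta=\frac1{2\ell T},\quad K=\frac{\lceil B\rceil}\gamma.$$
Since $\gamma\le1/10$, we have
\begin{equation}\label{eq:numbers}
e^{-\gamma L}\le\tau,\qquad\exp(-e^L)\le\frac1{2T},\qquad\ln\ell\le2L+1,\qquad1+\ln(\ell/\gamma^2)\le3L.
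\end{equation}

Let $\Sigma$ be the set of sums $\mu_1+\dots+\mu_\ell$ of members of $\cF$. Let $\cB$ consist of the sets
$$\{x:\sigma_1(x)>\max(\sigma_2(x),\dots,\sigma_K(x))\},\qquad\sigma_1,\dots,\sigma_K\in\Sigma,$$
and let $\cC$ consist of the unions of $K$ members of $\cB$. Repetitions are allowed throughout. In particular, $\emptyset\in\cB\subseteq\cC$, and $\cB$ contains the analogous sets formed from $j$ sums for $2\le j\le K$.

Put $s(u)=e^u/(\ell+e^u)$. Starting from $\cU_0=\{0\}$, define families of measures, sets, and functions on $\cX$, for $0\le t<T$, by
\begin{align*}
\cM_t&=\cF\cup\{s(u)\sigma:u\in\cU_t,\ \sigma\in\Sigma\},\\
\cA_t&=\cC\cup\{\cX\}\cup\big\{\{\rho>a\rho'\}:\rho,\rho'\in\cM_t,\ a\ge1\big\},\\
\cU_{t+1}&=\{u\pm\tau1_A:u\in\cU_t,\ A\in\cA_t\}.
\end{align*}
Here $s(u)\sigma$ is a pointwise product. Let $\cA$ consist of the members of all the $\cA_t$, together with the sets $\{u>z\}$ for $u\in\cU_T$ and $z\in\mathbb R$. None of these families depends on the data.

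\begin{lemma}\label{le:count}
We have $|\cB|\le|\cF|^{\ell K}$ and $\ln|\cA|\le\exp(O(\gamma^{-8}))\,B^2\ln|\cF|$.
\end{lemma}

\begin{proof}
The bound on $|\cB|$ is immediate, as are $|\cC|\le|\cF|^{\ell K^2}$ and $|\cM_t|\le2|\cF|^\ell|\cU_t|$. A nested family of subsets of $\cX$ has at most $2|\cX|$ members. This applies to the sets $\{\rho>a\rho'\}$ as $a$ varies, and to the sets $\{u>z\}$ as $z$ varies.

With $\Lambda=20|\cX||\cF|^{\ell K^2}$, it follows that $2|\cA_t|\le\Lambda|\cU_t|^2$ and $|\cU_{t+1}|\le\Lambda|\cU_t|^3$. By induction, $\Lambda|\cU_t|^2\le\Lambda^{3^t}$, so $|\cA|\le(T+1)\Lambda^{3^T}$. Now use $B\ge\ln2$, $K\le2B/\gamma$, and $|\cF|\ge2$.
\end{proof}

Call a measure $R$ \emph{tame} if $\|R\|\le1$ and there is $\sigma\in\Sigma$ with $R(A)\le\sigma(A)+1/T$ for all $A\in\cA$.

\begin{lemma}\label{le:part}
One can assign to each data set $W$ tame measures $R_W\le\oR_W\le P_W$ with the following properties, where $V\subseteq W$ and $a=|W|/|V|$.
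\begin{itemize}
\item[(i)] $\|(R_V-a\oR_W)_+\|\le a\tau$.
\item[(ii)] $1-\|R_V\|\le a(1-\|\oR_W\|)+4\gamma+a\tau$.
\item[(iii)] If some $\mu\in\cF$ has $P_W(A)\le\mu(A)+\eta$ for all $A\in\cA$, then $R_W=P_W$.
\end{itemize}
\end{lemma}

\begin{proof}
Treat the members of $W$ as distinct identities. For $g:W\to[0,1]$, let $gP_W$ be the measure to which identity $w$ contributes mass $g(w)/|W|$ at its ratings vector. Call $g$ admissible if some $\mu\in\cF$ has $(gP_W)(A)\le\mu(A)+\eta$ for all $A\in\cA$. Let $\cG_W$ be the convex hull of the admissible functions. It is compact and contains $0$.

Put $\theta=1/(e^L-1)$, and let $g_W$ maximize $\sum_{w\in W}\ln(\theta+g(w))$ over $\cG_W$. The maximizer is unique by strict concavity, so it does not depend on how identities are labeled. The first-order condition is
\begin{equation}\label{eq:kkt}
\sum_{w\in W}\frac{\theta+g(w)}{\theta+g_W(w)}\le|W|\qquad\text{for all }g\in\cG_W.
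\end{equation}
Let $\lambda_W=L^{-1}\ln(1+g_W/\theta)$, which takes values in $[0,1]$. Let $h(y)=\min\{1,(y-2\gamma)_+/(1-2\gamma)\}$, which is nondecreasing and $2$-Lipschitz. Define
$$R_W=h(\lambda_W)P_W,\qquad\oR_W=h(\lambda_W+\gamma)P_W.$$
Under the hypothesis of (iii), the constant $1$ is admissible. Then $g_W=\lambda_W=1$, which proves (iii).

For tameness, it suffices to consider $\oR_W$. An identity contributes to it only if $\lambda_W(w)>\gamma$, which implies $g_W(w)\ge\theta\ge e^{-L}$. Write $g_W$ as the mean of a random admissible function, and take independent copies $g_1,\dots,g_\ell$, with associated $\mu_1,\dots,\mu_\ell\in\cF$. For each contributing identity,
$$1\le\sum_ig_i(w)+\prod_i(1-g_i(w)),\qquad
\E\prod_i(1-g_i(w))\le\exp(-\ell e^{-L})\le\frac1{2T}.$$
For some realization, therefore, the products sum to at most $|W|/(2T)$ over the contributing identities. For that realization and all $A\in\cA$,
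$$\oR_W(A)\le\sum_i(\mu_i(A)+\eta)+\frac1{2T}=\sum_i\mu_i(A)+\frac1T.$$

It remains to compare $V$ with $W$. Extending an admissible function on $V$ by zero gives an admissible function on $W$. Restricting an admissible function on $W$ to $V$ and dividing by $a$ gives an admissible function on $V$. Both operations are linear, so they also map one convex hull into the other. Apply (\ref{eq:kkt}) for $W$ to the extension of $g_V$, and for $V$ to the restriction of $g_W/a$. Using $\theta+g_W\le a(\theta+g_W/a)$, we obtain
$$\frac1{|V|}\sum_{w\in V}e^{L(\lambda_V(w)-\lambda_W(w))}\le a,\qquad
\frac1{|V|}\sum_{w\in V}e^{L(\lambda_W(w)-\lambda_V(w))}\le a.$$
By Markov's inequality and (\ref{eq:numbers}), each of the inequalities $\lambda_V\le\lambda_W+\gamma$ and $\lambda_V\ge\lambda_W-\gamma$ fails on at most a fraction $a\tau$ of $V$.

Where the first holds, $h(\lambda_V)\le h(\lambda_W+\gamma)$. Since $a/|W|=1/|V|$, this proves (i). Where the second holds, $1-h(\lambda_V)\le1-h(\lambda_W+\gamma)+4\gamma$. Average over $V$, and extend the sum of the nonnegative terms $1-h(\lambda_W+\gamma)$ to all of $W$. This proves (ii).
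\end{proof}

\begin{lemma}\label{le:model}
One can assign to each tame measure $R$ a measure $\Phi(R)$ with the following properties.
\begin{itemize}
\item[(i)] $\Phi(R)\le\sigma$ for some $\sigma\in\Sigma$, and $|\Phi(R)(A)-R(A)|\le2\tau$ for all $A\in\cC\cup\{\cX\}$.
\item[(ii)] $\|(\Phi(R)-a\Phi(R'))_+\|\le\|(R-aR')_+\|+4a\tau$ for all tame $R'$ and all $a\ge1$.
\item[(iii)] $\|(\mu-\Phi(R))_+\|\le\max_{A\in\cA}(\mu(A)-R(A))+2\tau$ for all $\mu\in\cF$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\sigma$ witnessing that $R$ is tame, and put $u_0=0$. For $0\le t<T$, let $\rho_t=s(u_t)\sigma$. Choose $(A_t,z_t)\in\cA_t\times\{-\tau,\tau\}$ to maximize
$$zR(A)-(e^z-1)\rho_t(A).$$
Call the maximum $\Delta_t$, and set $u_{t+1}=u_t+z_t1_{A_t}$. Then $u_t\in\cU_t$ and $\rho_t\in\cM_t$. Also $\Delta_t\ge0$, because $\emptyset\in\cA_t$.

Consider the increasing function $\Psi(u)=\ln(1+e^u/\ell)$. It satisfies
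$$\Psi(u+z)-\Psi(u)=\ln\big(1+s(u)(e^z-1)\big)\le s(u)(e^z-1).$$
Since $\sigma(\Psi(u_0))=\ell\ln(1+1/\ell)\le1$, summation gives
$$\sigma(\Psi(u_T))\le1+\sum_t(e^{z_t}-1)\rho_t(A_t).$$
The function $\Psi(u_T)$ takes values in $[0,\tau T+1]$, and its superlevel sets belong to $\cA$. Integrating the tameness inequality over these sets gives $R(\Psi(u_T))\le\sigma(\Psi(u_T))+1$. On the other hand, $\Psi(u)\ge u-\ln\ell$ gives $R(\Psi(u_T))\ge\sum_tz_tR(A_t)-\ln\ell$. Together these yield
$$\sum_t\Delta_t\le2+\ln\ell\le2L+3.$$

For $A\in\cA_t$, use the definition of $\Delta_t$ with both signs of $z$. Since $\tau\le e^\tau-1\le\tau/(1-\tau)$ and $1-e^{-\tau}\ge\tau/(1+\tau)$, we get
$$(1-\tau)R(A)-\Delta_t/\tau\le\rho_t(A)\le(1+\tau)(R(A)+\Delta_t/\tau).$$
Hence $\omega_t=\max_{A\in\cA_t}|\rho_t(A)-R(A)|$ is at most $\tau+2\Delta_t/\tau$, and
\begin{equation}\label{eq:average}
\frac1T\sum_t\omega_t\le\tau+\frac{4L+6}{\tau T}\le\tau+\frac{5L}{\tau T}=2\tau.
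\end{equation}

Define $\Phi(R)=T^{-1}\sum_t\rho_t$. Property (i) follows from $\rho_t\le\sigma$ and (\ref{eq:average}). For (ii), let $\rho'_t$ and $\omega'_t$ be the corresponding objects for $R'$. The set $A=\{\rho_t>a\rho'_t\}$ lies in $\cA_t$, so
$$\|(\rho_t-a\rho'_t)_+\|=\rho_t(A)-a\rho'_t(A)\le\|(R-aR')_+\|+\omega_t+a\omega'_t.$$
Average over $t$, using (\ref{eq:average}) and the convexity of $y\mapsto y_+$. For (iii), the set $A=\{\mu>\rho_t\}$ lies in $\cA_t$, so $\|(\mu-\rho_t)_+\|\le\mu(A)-R(A)+\omega_t$. Average over $t$ again.
\end{proof}

We can now define the rule. Let $\cN(V)$ consist of the PMFs
$$\phi=\xi+(1-\|\xi\|)U,$$
where $\xi$ is a measure with $\|\xi\|\le1$ that satisfies the following conditions.
\begin{itemize}
\item[(N1)] $\sum_x\xi(x)\ln_+(\xi(x)/\sigma(x))\le\gamma$ for some $\sigma\in\Sigma$.
\item[(N2)] $\xi(A)\le2P_V(A)+1/K$ for all $A\in\cB$.
\item[(N3)] $\|(\xi-\Phi(R_V))_+\|\le3\tau$ and $\|\xi\|\ge\|R_V\|-\gamma$.
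\end{itemize}
In (N1), a term is zero if $\xi(x)=0$, and infinite if $\xi(x)>0=\sigma(x)$.

\begin{lemma}\label{le:nonempty}
For every data set $V$, the set $\cN(V)$ is compact and nonempty.
\end{lemma}

\begin{proof}
The conditions on $\xi$ are closed, since $\Sigma$ is finite and the sum in (N1) is lower semicontinuous. This gives compactness.

Put $\xi_0=\Phi(R_V)/(1+2\tau)$. By Lemma \ref{le:model}(i), $\|R_V\|-4\tau\le\|\xi_0\|\le1$. Start with $A^*=\emptyset$. As long as some $A\in\cB$ has
$$\xi_0(A\setminus A^*)>2P_V(A)+1/K,$$
replace $A^*$ by $A^*\cup A$. Each step adds more than $1/K$ to $\xi_0(A^*)$, so there are fewer than $K$ steps, and the final $A^*$ lies in $\cC$. Summing over the steps and applying Lemma \ref{le:model}(i) gives
$$2P_V(A^*)\le\xi_0(A^*)\le R_V(A^*)+2\tau\le P_V(A^*)+2\tau.$$
Hence $\xi_0(A^*)\le4\tau$. Let $\xi$ be the restriction of $\xi_0$ to the complement of $A^*$. The stopping condition gives (N2). Conditions (N1) and (N3) follow from $\xi\le\Phi(R_V)$, Lemma \ref{le:model}(i), and $\|\xi\|\ge\|R_V\|-8\tau$.
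\end{proof}

For the next two lemmas, fix $W$ and a random proposal $(V,\phi)$ for $W$. For each value of the pair, choose $\xi$ and $\sigma$ that witness (N1)--(N3). Put $\bar a=\E a$ and $\bar\sigma=\E[a\sigma]/\bar a$. Then $\bar a\ge1$ and $\|\bar\sigma\|=\ell$.

\begin{lemma}\label{le:tail}
For all $y\ge6$,
$$\E\,\xi(\{\sigma>y\bar\sigma\})\le6\bar a\left(\frac3y+\frac1K\right).$$
\end{lemma}

\begin{proof}
Let $j=\min\{\lfloor y/2\rfloor,K\}$. Then $2\le j\le K$, $2j\le y$, and $1/j\le3/y+1/K$. Draw $\sigma_1,\dots,\sigma_j$ independently of each other and of $(V,\phi)$, each from the law of $\sigma$ reweighted by $a/\bar a$. Each has mean $\bar\sigma$. For $\sigma'\in\Sigma$, put
$$A(\sigma')=\{\sigma'>\max(\sigma_2,\dots,\sigma_j)\}\in\cB.$$
The $j$ sets on which one $\sigma_i$ strictly exceeds all the others are disjoint. By symmetry, $\E\,P_W(A(\sigma_1))\le1/j$.

Condition on $(V,\phi)$, and consider $x$ with $\sigma(x)>y\bar\sigma(x)$. Markov's inequality for $\sum_{i\ge2}\sigma_i(x)$ shows that $x\in A(\sigma)$ with probability at least $1/2$. Using (N2), $P_V\le aP_W$, and the definition of the reweighted law,
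\begin{align*}
\E\,\xi(\{\sigma>y\bar\sigma\})&\le2\,\E\,\xi(A(\sigma))\le4\,\E[aP_W(A(\sigma))]+\frac2K\\
&=4\bar a\,\E\,P_W(A(\sigma_1))+\frac2K\le\frac{6\bar a}j.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{le:cover}
The rule $\cN$ is $58\gamma$-coverable.
\end{lemma}

\begin{proof}
Define
$$Q_1=\Phi(\oR_W)+\frac\gamma\ell\bar\sigma+\gamma U,\qquad v=1-\|\oR_W\|+6\gamma,\qquad Q=\frac{Q_1+vU}{\|Q_1\|+v}.$$
By Lemma \ref{le:model}(i), $\|Q_1\|+v\le1+8\gamma+2\tau\le1+9\gamma$. By (N3) and Lemma \ref{le:part}(ii), $1-\|\xi\|\le av$. Apply the log-sum inequality at each $x$ to the two components of $\phi$ and of $aQ_1+avU$. The uniform components contribute a nonpositive term, so
\begin{equation}\label{eq:logsum}
D(\phi\|Q)\le\ln a+9\gamma+\sum_x\xi(x)\ln\frac{\xi(x)}{aQ_1(x)}.
\end{equation}

For $y>0$ and $y_0\ge1$, we have
$$\ln y\le(1+\ln y_0)(1-1/y)_++\ln_+(y/y_0).$$
This is trivial for $y\le1$. For $1\le y\le y_0$, write $\ln y=(1-1/y)\ln y+(\ln y)/y$ and use $\ln y\le y-1$. The case $y>y_0$ follows from the case $y=y_0$. Taking $y_0=\ell/\gamma^2$ and using (\ref{eq:numbers}) and $a\ge1$, we bound the sum in (\ref{eq:logsum}) by
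\begin{equation}\label{eq:split}
3L\,\|(\xi-aQ_1)_+\|+\sum_x\xi(x)\ln_+\frac{\gamma^2\xi(x)}{\ell Q_1(x)}.
\end{equation}

For the first term, (N3), Lemma \ref{le:model}(ii), and Lemma \ref{le:part}(i) give
$$\|(\xi-aQ_1)_+\|\le\|(\xi-\Phi(R_V))_+\|+\|(\Phi(R_V)-a\Phi(\oR_W))_+\|\le3\tau+a\tau+4a\tau\le8a\tau.$$
Since $L\tau=\gamma$, the first term has expectation at most $24\gamma\bar a$.

For the second term, put $f=\gamma\sigma/(\ell Q_1)$. By (N1) and the inequality $\ln_+(yy')\le\ln_+y+\ln_+y'$, this term is at most $\gamma+\xi(\ln_+(\gamma f))$. We have $f\le|\cX|$, because $\sigma\le\ell$ and $Q_1\ge\gamma U$. Also $f>y$ implies $\sigma>y\bar\sigma$, because $Q_1\ge\gamma\bar\sigma/\ell$. Lemma \ref{le:tail} therefore gives
$$\E\,\xi(\ln_+(\gamma f))=\int_{1/\gamma\le y\le|\cX|}\E\,\xi(\{f>y\})\,\frac{dy}y\le6\bar a\left(3\gamma+\frac BK\right)\le24\gamma\bar a.$$
Substituting these bounds in (\ref{eq:split}) and (\ref{eq:logsum}),
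$$\E\,D(\phi\|Q)\le\E\ln a+10\gamma+48\gamma\bar a\le\E[\ln a+58\gamma a].$$
This is (\ref{eq:cover}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rule}]
By Lemmas \ref{le:nonempty} and \ref{le:cover}, only the claim that $\mu\in\cN(Y)$ remains. Take $C\ge2/\eta^2$, and choose $\mu'\in\cF$ with $D(\mu\|\mu')\le\eta^2/2$. Pinsker's inequality gives $\|(\mu-\mu')_+\|=\|(\mu'-\mu)_+\|\le\eta/2$. Consider the event that
$$|P_Y(A)-\mu(A)|\le\eta/2\ \text{ for all }A\in\cA,\qquad\mu(A)\le2P_Y(A)+1/K\ \text{ for all }A\in\cB.$$
A violation of the second condition requires $\mu(A)>1/K$ and $P_Y(A)<\mu(A)/2$. By the Hoeffding and Chernoff bounds, the event fails with probability at most
$$2|\cA|e^{-m\eta^2/2}+|\cB|e^{-m/(8K)}.$$
By Lemma \ref{le:count} and $K\le2B/\gamma$, this is at most $\kappa$ for a suitable $C=\exp(O(\gamma^{-8}))$.

On the event, we check that $\xi=\mu$ satisfies (N1)--(N3). Condition (N2) is immediate. For (N1), take $\sigma=\ell\mu'\ge\mu'$ and observe that
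$$\sum_x\mu\ln_+\frac\mu{\mu'}=D(\mu\|\mu')+\sum_x\mu\ln_+\frac{\mu'}\mu\le\frac{\eta^2}2+\|(\mu'-\mu)_+\|\le\gamma.$$
For (N3), note that $|P_Y(A)-\mu'(A)|\le\eta$ for all $A\in\cA$. Lemma \ref{le:part}(iii) gives $R_Y=P_Y$, and then Lemma \ref{le:model}(iii) gives
$$\|(\mu-\Phi(R_Y))_+\|\le\eta/2+\eta+2\tau\le3\tau.$$
The remaining inequality in (N3) holds because $\|\mu\|=1$.
\end{proof}

\subsection{Results for Robust and Accurate Algorithms}\label{app:main}

We now combine Theorems \ref{th:center} and \ref{th:rule}.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $1/\gamma=\lceil1000\epsilon^{-3}\rceil$, so that $\delta=58\gamma\le\epsilon^3/16$. Take $\cN$ and $C_\epsilon=C$ from Theorem \ref{th:rule}. The algorithm first replaces every question mark in its training data by one fixed rating. This preserves sizes and inclusions of data sets. It then predicts with
$$\hp^W=(1-\epsilon/4)\,Q^W+(\epsilon/4)\,U.$$
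Let $W=(Y,Z)$ and $b=1/(1-r)\le1/\epsilon$, so that $4\delta b\le\epsilon^2/4$. By the joint convexity of $D$ and Theorem \ref{th:center},
$$D(\hp^Y\|\hp^W)\le\left(1-\frac\epsilon4\right)D(Q^Y\|Q^W)\le\left(1-\frac\epsilon4\right)\ln b+\frac\epsilon4\cdot\epsilon\le\max\{\ln b,\epsilon\}.$$
With (\ref{eq:chain}), this proves (a). Its last sentence follows from $\ln(1/(1-r))\ge r$.

For (b), Theorem \ref{th:rule} gives $\mu\in\cN(Y)$ with probability at least $1-\kappa$. This event depends only on $Y$. When it occurs, Theorem \ref{th:center} shows that for all $Z$ with $r\le1-\epsilon$,
\[
D(\mu\|\hp^W)\le D(\mu\|Q^W)+\ln\frac1{1-\epsilon/4}\le\ln b+\frac{\epsilon^2}8+\frac\epsilon2\le\ln b+\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{co:rms}, \ref{co:nb}, and \ref{co:any}]
Corollary \ref{co:rms} follows from (a) and $d_n^{\RMS}\le(d_n^{\KL}/2)^{1/2}$.

For Corollary \ref{co:nb}, let $I=\lceil C_\epsilon(G+N|\oS|)\rceil$. Round a PMF $\pi$ on $j$ points to the PMF $\pi'$ proportional to $\lceil I\pi\rceil$. Then $\pi\le(1+j/I)\pi'$, and there are at most $(I+1)^j$ possible results. Let $\cF$ be the set of mixtures obtained by rounding the mixing weights and all $GN$ marginals in this way. Each $\mu$ satisfies $\mu\le\exp((G+N|\oS|)/I)\,\mu'$ for its rounding $\mu'$, so $D(\mu\|\mu')\le1/C_\epsilon$. Moreover, $\ln|\cF|\le(G+GN|\oS|)\ln(I+1)$. Apply Theorem \ref{th:main}.

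For Corollary \ref{co:any}, let $\cF$ be the set of outputs of $p'$ on all data sets of $m_0$ complete vectors, adding a second PMF if there is only one. Then $\ln|\cF|\le m_0B$, and every $\mu$ in the statement meets the hypothesis of (b).
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

The two remaining proofs are independent of the construction above.

\begin{proof}[Proof of Proposition \ref{pr:linear}]
Draw $\mu$ uniformly from $\cF$. Given $\mu$, draw $x$ and the members of $Y$ independently from it. Conditioned on a single member $y$ of $Y$, the coordinates of $x$ are independent, and each agrees with $y$ with probability $5/8$. By the Cauchy-Schwarz inequality,
$$\E\sqrt{\hp^{\{y\}}(x)}\le\left((5/8)^2+(3/8)^2\right)^{N/2}=(17/32)^{N/2}.$$
Linearity and the subadditivity of the square root give $\E\sqrt{\hp^Y(x)}\le\sqrt m\,(17/32)^{N/2}$. Every member of $\cF$ has entropy $Nh_0$, where $h_0=\ln4-\frac34\ln3$, and $\ln(32/17)-h_0>0.07$. Jensen's inequality, applied to the average over $x$, yields
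$$\E\,e^{-D(\mu\|\hp^Y)/2}\le e^{Nh_0/2}\,\E\sqrt{\hp^Y(x)}\le\sqrt m\,e^{-0.035N}.$$
The bound on the left-hand side must also hold for some fixed $\mu\in\cF$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:large}]
Write $N=t^2$ and $q=2^t$, and identify $\cX$ with $\mathbb F_q^t$. Let $\cF$ consist of the uniform PMFs on affine hyperplanes, so that $2^N\le|\cF|\le2^{N+1}$. Suppose that an algorithm satisfies (i) and (ii). Choose a prime $m$ between $N^{1/(4\sqrt\epsilon)}$ and twice that number. Then $m\ge t$. Note that $m$ is polynomial in $N$, whereas $q=2^{\sqrt N}$.

Index $m^2$ identities by the points of $\mathbb F_m^2$, and consider the $tm$ lines with slopes $0,\dots,t-1$. Each point lies on $t$ of these lines, each line has $m$ points, and two lines share at most one point. Assign to each line $v$ an independent, uniformly random affine hyperplane $\Pi_v\subset\cX$, with uniform PMF $\mu_v$.

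Call an identity regular if the $t$ hyperplanes assigned to its lines have linearly independent normals. This fails with probability at most $\sum_{i=1}^{t-1}q^{i-t}\le2/q$. Give each regular identity the unique common point of its hyperplanes as its ratings vector, and give the others the vector $0$. Let $W$ be the resulting data set, and let $Y_v\subseteq W$ be the part indexed by $v$.

Condition on $\Pi_v$. The identities on $v$ depend on disjoint collections of other hyperplanes, so they are independent. Translating such a collection parallel to $\Pi_v$ preserves both its law and regularity. Hence the vector of a regular identity on $v$ is uniform on $\Pi_v$. Replacing the irregular members of $Y_v$ by fresh samples from $\mu_v$ thus produces $m$ independent samples from $\mu_v$.

Let $\Omega$ be the event that all identities are regular and all hyperplanes are distinct. Its probability tends to $1$ as $N$ grows. Call $v$ accurate if $D(\mu_v\|\hp^{Y_v})\le\epsilon$. By (ii), for large $N$ and each $v$, the probability that $\Omega$ occurs and $v$ is accurate is at least $1/4$. We may therefore fix an outcome in $\Omega$ with at least $tm/4$ accurate lines.

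The sets $A_v=\Pi_v\setminus\bigcup_{v'\ne v}\Pi_{v'}$ are disjoint, so some accurate $v$ has $\hp^W(A_v)\le4/(tm)$. Distinct hyperplanes share at most a fraction $1/q$ of their points, so $\mu_v(A_v)\ge1-tm/q$. By Pinsker's inequality, $\hp^{Y_v}(A_v)\ge1-\omega$, where $\omega=\sqrt{\epsilon/2}+tm/q$.

Regard $Y_v$ as the honest data, so that $1-r=1/m$. Property (i) with $n=N$, together with (\ref{eq:chain}) and the data processing inequality, gives
$$\ln m\ge D(\hp^{Y_v}\|\hp^W)\ge(1-\omega)\ln\frac{tm}4-\ln2.$$
Since $t\le m$, it follows that $\ln(t/8)\le2\omega\ln m$. After division by $\ln N$, the left side tends to $1/2$ and the right side tends to $1/(2\sqrt2)$. This is a contradiction for large $N$.
\end{proof}

\section{Table of Notation}\label{app:notation}

\begin{center}
\begin{tabular}{|r|p{11cm}|}
\hline
Notation & Meaning\\
\hline
$\cX$, $B$ & Set of types, and the logarithm of its size.\\
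$Y$, $Z$, $W$ & Honest, manipulated, and combined data.\\
$r$, $m$ & Manipulated fraction, and number of honest samples.\\
$V$, $a$ & A subset of $W$, and the ratio $|W|/|V|$.\\
$\cF$, $\mu$ & Model class, and PMF of honest types.\\
$\hp^W$, $P_W$, $U$ & Learned, empirical, and uniform PMFs.\\
$\cN(V)$, $Q^W$ & Proposals of $V$, and the center for $W$.\\
$\Sigma$ & Sums of $\ell$ members of $\cF$.\\
$\cA$, $\cB$, $\cC$ & Families of test sets.\\
$R_W$, $\oR_W$ & Lower and upper versions of the part of $P_W$ explained by $\cF$.\\
$\Phi(R)$ & Simple measure that replaces a tame measure $R$.\\
\hline
\end{tabular}
\end{center}

\end{document}
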